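# The Critical Noise-Density Ratio of Information-Based Identification with Quantized Observations: An $n^{-1/2}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the noise-density condition of the information-based identification (IBID) algorithm of Wang, Zhao and Zhang can be relaxed for a system with $n$ unknown parameters. The thresholds are fixed, the noise is Gaussian, the regressors are deterministic, bounded and persistently exciting, and the true parameter is interior to a compact convex prior set. Let $\kappa$ be the largest factor by which the noise density at a threshold varies over the prior set. The existing condition implies $\kappa\le2$. Let $\kappa_*=4.9215\ldots$ be the root above 1 of $\ln\kappa=2(1-1/\kappa)$.

For $n\ge2$, the unmodified algorithm is proved to converge and to attain the Cramér–Rao bound asymptotically whenever $\kappa\le\kappa_*+2/\sqrt n$. Conversely, for every sufficiently large $n$, a binary system with $\kappa\le\kappa_*+\bar c/\sqrt n$, where $\bar c$ is an absolute constant, is constructed together with an initial value from which the estimates stay away from the true parameter with high probability. The critical ratio therefore exceeds $\kappa_*$ by exactly the order $n^{-1/2}$, whereas the usual determinant argument gives a margin of order $1/n$.

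**Key words:** system identification, quantized observations, asymptotic efficiency, Lyapunov function, counterexample.

## 1 Introduction

### 1.1 Background and motivations

Wang, Zhao and Zhang (2023) proposed the IBID algorithm for linear systems observed through fixed thresholds. It is a projected Quasi-Newton recursion whose weights are the score and the Fisher information at the current estimate. Their convergence and efficiency theorems require the noise density to vary by at most a factor of 2 around each threshold. Their Remark 4.3 leaves the removal of this condition open.

The condition keeps the effective gain of the recursion at or above $1/2$, where the standard Lyapunov function has no systematic growth. Persistent excitation allows a slightly smaller gain. For predetermined weights, Assumption 3.1 of the same paper permits any gain above $\frac12-\frac1{2n}$. One might therefore expect the tolerance of the IBID algorithm to approach its high-dimensional limit at the rate $1/n$. We show that the true rate is $n^{-1/2}$.

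### 1.2 Related literature

Efficiency under quantized observations was obtained by Wang and Yin (2007) for periodic inputs, and by Zhang, Wang and Zhao (2021) for first-order systems under bounded persistent excitation. Wang, Zhao and Zhang (2023) treated arbitrary order using the time-varying projection of Zhang, Zhao and Guo (2022). Theirs is the closest earlier work.

Later papers avoid the density condition by changing the algorithm. Zhang and Guo (2023) use a two-step recursion for saturated observations, and remark that they could not prove efficiency of the single-step one. Li, Shao, Zhang and Zhao (2026) give a projection-free two-step recursion for binary observations. Both rely on a separate preliminary estimate, so neither determines when the IBID recursion itself works.

The constant $1/2$ is familiar from the positive-real condition for extended least squares (Ljung, 1977). Counterexamples for that method go back to Ljung, Söderström and Gustavsson (1975).

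Several tools below are borrowed:

- the log-determinant estimate, from Lai and Wei (1982);
- comparison with an arbitrary point of the prior set, as in Hazan, Agarwal and Kale (2007);
- an auxiliary filtered state, in the spirit of Zames and Falb (1968);
- the cumulative error representation for proving efficiency, as in Li et al. (2026);
- the storage of partial sums on several scales, as in Fenwick (1994).

### 1.3 Main contributions

Under the assumptions of Section 2, the contributions are as follows.

- The IBID algorithm is convergent and asymptotically efficient if $n\ge2$ and $\kappa\le\kappa_*+2/\sqrt n$, for any number of thresholds and any initial value. The proof uses a Lyapunov function involving a moving average of past errors. It covers gains below $1/2$ by an amount of order $n^{-1/2}$.
- The order $n^{-1/2}$ cannot be improved. For all large $n$, consistency fails for some binary system and initial value with $\kappa\le\kappa_*+\bar c/\sqrt n$, even with deterministic, uniformly persistently exciting regressors.

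Section 2 formulates the problem. Sections 3 and 4 state the positive and negative results, and Section 5 contains their proofs. Section 6 evaluates the bounds, and Section 7 concludes.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $\|z\|_S^2=z^TSz$, and $\|\cdot\|_p$ is the $L^p$ norm of a random quantity. $\mathcal F_k$ is the $\sigma$-field generated by the first $k$ observations.

## 2 Problem formulation

### 2.1 Observation model and algorithm

Let
$$y_k=\phi_k^T\theta+d_k,\qquad k=1,2,\ldots,$$
with $\theta\in\mathbb R^n$ unknown. Given thresholds $-\infty=C_0<C_1<\dots<C_m<C_{m+1}=\infty$, the sensor reports the index $q_k=i$ for which $C_{i-1}<y_k\le C_i$. With $F$ and $f$ the distribution and density functions of the noise, put
$$H_i(x)=F(C_i-x)-F(C_{i-1}-x),\qquad \alpha_i=\frac{H_i'}{H_i},\qquad \rho=\sum_{i=1}^{m+1}\frac{(H_i')^2}{H_i}.$$
The Cramér–Rao bound is $\Delta_k=\big(\sum_{l\le k}\rho(\phi_l^T\theta)\phi_l\phi_l^T\big)^{-1}$.

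Starting from $\hat\theta_0\in\Omega$ and $S_0>0$, the IBID algorithm is
$$
\begin{aligned}
\beta_k&=\rho(\phi_k^T\hat\theta_{k-1}),\qquad s_k=\alpha_{q_k}(\phi_k^T\hat\theta_{k-1}),\qquad S_k=S_{k-1}+\beta_k\phi_k\phi_k^T,\\
\hat\theta_k&=\arg\min_{\vartheta\in\Omega}\big\|\hat\theta_{k-1}+S_k^{-1}\phi_ks_k-\vartheta\big\|_{S_k}.
\end{aligned}\tag{1}
$$
This is Algorithm 2 of Wang, Zhao and Zhang (2023) with $S_k=\hat P_k^{-1}$. Its centering term vanishes because $\sum_i\alpha_iH_i=0$. We write $z_k=\hat\theta_k-\theta$ and $x_k=\phi_k^Tz_{k-1}$.

### 2.2 Assumptions

**Assumption 2.1.** The set $\Omega$ is compact and convex, and $\theta$ is an interior point of it.

**Assumption 2.2.** The regressors are deterministic and bounded, and $\liminf_k\lambda_{\min}\big(\frac1k\sum_{l\le k}\phi_l\phi_l^T\big)>0$.

**Assumption 2.3.** The noises $d_k$ are independent with law $N(0,\sigma^2)$.

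Define the *density ratio* of the system by
$$\kappa=\sup_k\ \max_{1\le i\le m}\ \max_{\vartheta,\vartheta'\in\Omega}\frac{f(C_i-\phi_k^T\vartheta)}{f(C_i-\phi_k^T\vartheta')}.\tag{2}$$

**Remark 2.1.** The ratio (2) does not involve $\theta$. Like the algorithm, it is unchanged by linear changes of coordinates. Condition (31) of Wang, Zhao and Zhang (2023) bounds by 2 the corresponding ratio over the larger intervals $[C_i-\bar\phi\bar\theta,\,C_i+\bar\phi\bar\theta]$, where $\bar\phi$ and $\bar\theta$ bound the norms of the regressors and of the points of $\Omega$. It thus implies $\kappa\le2$.

The *critical ratio* $\kappa_n$ is the supremum of the numbers $\kappa'$ such that $\hat\theta_k\to\theta$ in probability, from every initial value, for every $n$-dimensional system satisfying Assumptions 2.1–2.3 and $\kappa\le\kappa'$. Our goal is to determine how $\kappa_n$ depends on $n$.

Put $g(y)=\int_0^1e^{-ys}\,ds$, and define
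$$g(\ell_*)=\tfrac12,\qquad \ell_*=1.5936\ldots,\qquad \kappa_*=e^{\ell_*}=4.9215\ldots$$

## 3 Efficiency under a relaxed density condition

### 3.1 The effective gain

The weight $\alpha_i(x)$ is $\sigma^{-2}$ times the mean of $d_1$ given $C_{i-1}<x+d_1\le C_i$. It therefore increases with $i$. Evaluating the weights at $\phi_k^T\hat\theta_{k-1}$ and summing by parts gives
$$\beta_k=\sum_{i=1}^m(\alpha_{i+1}-\alpha_i)f(C_i-\phi_k^T\hat\theta_{k-1}),\qquad \mathbb E[s_k\mid\mathcal F_{k-1}]=-\lambda_k\beta_kx_k .$$
Here the *effective gain* $\lambda_k$ is a convex combination of the numbers
$$\int_0^1\frac{f(C_i-\phi_k^T\theta-tx_k)}{f(C_i-\phi_k^T\theta-x_k)}\,dt,\qquad i=1,\dots,m.\tag{3}$$

**Proposition 1.** *Under Assumptions 2.1–2.3, $g(\ln\kappa)\le\lambda_k\le\kappa$. Moreover, if $1\le T\le4/3$ and $Tx_k=\phi_k^T(\vartheta-\theta)$ for some $\vartheta\in\Omega$, then*
$$2\lambda_k\ge1+(\ell_*-1)\Big(1-\frac{\ln\kappa}{T\ell_*}\Big).\tag{4}$$

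The proof is given in Section 5.1. For $\kappa$ near $\kappa_*$, inequality (4) says that the gain can fall below $1/2$ only if $x_k$ is nearly an endpoint of its range over $\Omega$.

### 3.2 Convergence and asymptotic efficiency

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, together with one of the conditions*

*(i) $n\ge2$ and $\kappa\le\kappa_*+2/\sqrt n$;*

*(ii) $g(\ln\kappa)>\frac12-\frac1{2n}$.*

*Then, from every initial value, $z_k\to0$ almost surely, $\|z_k\|_p=O(k^{-1/2})$ for every finite $p$, and*
$$\mathbb E\,z_kz_k^T=\Delta_k+O(k^{-3/2}\ln k).$$

The proof is given in Section 5.2.

**Remark 3.1.** Case (ii) is what the standard function $z_k^TS_kz_k$ yields. It allows only $\kappa-\kappa_*=O(1/n)$. Case (i) uses the fact that low-gain steps move the estimate away from the endpoints at which the gain is low. Returning it there dissipates enough of the Lyapunov function that a gain deficit $\varepsilon$ causes growth of order $\varepsilon^2$ only.

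## 4 The limit of the relaxation

### 4.1 Design of the regressors

Take $m=1$, $\sigma=1$, $\theta=0$ and $C_1=\Gamma$. The construction uses the following parameters, chosen in this order: a large absolute constant $K$, a large integer $L$, a small $\eta>0$, a large $\Gamma$, and a small $\varpi>0$. Put
$$N=4^L,\qquad \delta=N^{-2},\qquad \ell=\ell_*+K\delta,\qquad G_t=e^{\delta^2t},\qquad [t]_i=4^i\lfloor t/4^i\rfloor,$$
$$T_i=2^i\delta^{-2},\qquad A=T_L/4,\qquad R=e^{\delta^2A}=\exp(\delta^{-1/4}/4).$$

*Coordinates.* A *node* is a pair $(i,b)$ with level $0\le i\le L$ and birth time $b\in4^i\mathbb Z$. Two nodes share a coordinate exactly when they have the same level $i$ and their birth times agree modulo $T_i$. Let $e_{i,b}$ be the unit vector of that coordinate. The dimension is
$$\sum_{i=0}^LT_i/4^i<2\delta^{-2}.$$
Nodes of level $L$ are called *hubs*, and we write $h_b=e_{L,b}^Tz$. For $i<L$ set
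$$\gamma_{i,b}=e^{\delta(b-[b]_L)}-e^{\delta([b]_{i+1}-[b]_L)}.$$
This depends on $b$ only modulo $N$, and
$$0\le\gamma_{i,b}=O(\delta4^i),\qquad \sum_{i=l}^{L-1}\gamma_{i,[t]_i}=e^{\delta([t]_l-[t]_L)}-1.\tag{5}$$

*Stages.* Stage $t\in\mathbb Z$ consists of the following items, in order.

1. If $N\mid t$: the *hub link* $\psi=e_{L,t}-e^{\delta N}e_{L,t-N}$ and then the *reset link* $\psi=e_{L,t-A}$, each of weight $R^2G_t$.
2. For each $i<L$ with $4^i\mid t$: the link $\psi=e_{i,t}-\gamma_{i,t}e_{L,[t]_L}$, of weight $16^iG_t$.
3. The *pump* $p_t=\sum_{i=0}^Le_{i,[t]_i}$.

The experiment runs the stages $t\ge0$. A link $\psi$ of weight $w$ is realized by $\lceil w/(\eta^2\varpi)\rceil$ samples with regressor $\eta\psi/\Gamma$. The pump is realized by $\lceil\delta G_t/\varpi\rceil$ samples with regressor $p_t/\Gamma$. After each of these samples, one *probe* sample with regressor $\eta^2e/\Gamma$ is inserted for every coordinate vector $e$.

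*Prior set.* Let
$$\Omega=\{z:\ h_b\le\ell\ \ \forall b,\quad -K\delta\le p_t^Tz\le\ell+K\delta\ \ \forall t,\quad |e_{i,b}^Tz|\le2\ \ \forall (i,b)\}.\tag{6}$$
This is a polytope with $0$ in its interior. We take $L$ so large that $\ell+K\delta\le1.9$.

*Initial value.* For $j<0$ put $w_j=\delta G_je^\ell$ and $c_j=\ell w_j/2$. With $\pi=1-F(\Gamma)$, let
$$\bar S=\sum_{\text{links of stages}<0}w_\psi\psi\psi^T+\sum_{j<0}w_jp_jp_j^T,\qquad S_0=\frac\pi\varpi\bar S,\qquad \hat\theta_0=\bar S^{-1}\sum_{j<0}c_jp_j .$$
The links of any $T_L$ consecutive stages span the whole space, so $\bar S>0$.

### 4.2 Failure of convergence

**Theorem 4.1.** *There are absolute constants $\bar c$ and $n_0$ with the following property. For every $n\ge n_0$ and $\epsilon\in(0,1)$, there exist an $n$-dimensional system with one threshold satisfying Assumptions 2.1–2.3, and an initial estimate $\hat\theta_0\in\Omega$, such that*

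*(i) $\kappa\le\kappa_*+\bar c/\sqrt n$;*

*(ii) the regressors take finitely many values, and any $n+1$ consecutive regressors span $\mathbb R^n$;*

*(iii) with $S_0=I_n$, algorithm (1) satisfies $\mathbb P(\inf_k\|\hat\theta_k-\theta\|>0)\ge1-\epsilon$.*

The proof is given in Section 5.3. Combining the two theorems gives the main conclusion.

**Corollary 4.1.** *For $n\ge n_0$,*
$$\frac2{\sqrt n}\le\kappa_n-\kappa_*\le\frac{\bar c}{\sqrt n}.$$
*The same bounds hold if consistency is replaced by asymptotic efficiency in the definition of $\kappa_n$.*

**Remark 4.1.** In condition (31) of Wang, Zhao and Zhang (2023), the factor 2 can thus be raised to $\kappa_*+2/\sqrt n$, but the condition cannot be deleted. Sharpness is asserted for the ratio (2), not for the norm-based ratio of Remark 2.1.

**Remark 4.2.** The idea of the construction is as follows. The pump has gain just below $1/2$ and shrinks the error by about $e^{-\delta}$ per stage. The links copy part of the error into fresh coordinates, so the next pump again sees an error at the end of its range. In each stage the pump raises $z^TSz$ by a fraction of order $K\delta^2$, and the links cost $O(\delta^2)$. Since about $\delta^{-2}$ coordinates are used in rotation, $S$ needs to grow only by the fraction $\delta^2$. The projection removes the surplus.

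## 5 Proofs of the main results

### 5.1 Proof of Proposition 1

By convexity of $\Omega$, each integrand in (3) is at most $\kappa$. Since the noise is Gaussian,
$$\ln f(C_i-\phi_k^T\theta-tx_k)-\ln f(C_i-\phi_k^T\theta)=at+bt(1-t)$$
with $b\ge0$ and $a\le\ln\kappa$. The number (3) is therefore
$$J=\int_0^1e^{-as+bs(1-s)}\,ds\ge g(\ln\kappa).$$

Put $m_1=\int_0^1se^{-\ell_*s}ds=(\ell_*-1)/(2\ell_*)$ and $m_2=\int_0^1s(1-s)e^{-\ell_*s}ds$. Then $m_2\ge m_1/3$, because
$$\int_0^1s(\tfrac23-s)e^{-\ell_*s}ds\ge e^{-2\ell_*/3}\int_0^1s(\tfrac23-s)\,ds=0.$$
The inequality $e^y\ge1+y$ gives $J\ge\frac12+m_1(\ell_*-a)+m_2b$.

The hypothesis on $T$ gives $aT-bT(T-1)\le\ln\kappa$, and hence $a\le(\ln\kappa)/T+b/3$. Thus $J\ge\frac12+m_1(\ell_*-(\ln\kappa)/T)$. Averaging over $i$ proves (4). ∎

### 5.2 Proof of Theorem 3.1

We first establish two lemmas.

**Lemma 5.1.** *The projection in (1) does not increase the $S_k$-distance to any point of $\Omega$. Furthermore,*
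$$S_kz_k=S_{k-1}z_{k-1}+\phi_k(\beta_kx_k+s_k)-\mathbf n_k,\tag{7}$$
*where $\mathbf n_k$ lies in the outward normal cone of $\Omega$ at $\hat\theta_k$. Both $\|\mathbf n_k\|_{S_k^{-1}}$ and $\|z_k-z_{k-1}\|_{S_k}$ are at most $\|\phi_ks_k\|_{S_k^{-1}}$.*

**Proof.** The first claim is the standard property of projection onto a closed convex set. Put $z'=z_{k-1}+S_k^{-1}\phi_ks_k$ and $\mathbf n_k=S_k(z'-z_k)$. This gives (7), and normality is the optimality condition of the projection. The two bounds follow by comparison with the feasible point $\hat\theta_{k-1}$. ∎

**Lemma 5.2.** *Assume (i) and put $\varepsilon=0.152/\sqrt n$. For any $u\in\Omega-\theta$, the number $v=\phi_k^Tu$ satisfies*
$$(1-2\lambda_k)x_k^2-\tfrac45\lambda_kx_k(x_k-v)+\tfrac25(x_k-v)^2-\varepsilon v^2\le(x_k-v)^2 .\tag{8}$$

**Proof.** Under (i) we have $\varepsilon<0.1075$, $\kappa<6.4$ and $\ln\kappa\le\ell_*+2/(\kappa_*\sqrt n)$. Since $2(\ell_*-1)/(\ell_*\kappa_*)<0.152$ and $\frac34(\ell_*-1)>\frac25$, inequality (4) gives
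$$2\lambda_k\ge1-\varepsilon+\tfrac25(T-1)\tag{9}$$
for every admissible $T$.

The case $x_k=0$ of (8) is immediate. Otherwise write $v=(1+d)x_k$. We must show that
$$B:=1-2\lambda_k(1-\tfrac25d)+\tfrac25d^2-\varepsilon(1+d)^2\le d^2.$$

If $d\le0$, then (9) with $T=1$ gives
$$B\le|d|\big(2\varepsilon-\tfrac25(1-\varepsilon)\big)+\tfrac25d^2\le d^2.$$

If $0<d\le\frac52$, let $d'=\min\{d,\frac13\}$. By convexity, $T=1+d'$ is admissible. Using $d-d'\le\frac34d^2$, we obtain
$$B\le\tfrac25(d-d')+\tfrac4{25}dd'+\tfrac25d^2\le0.86\,d^2 .$$

If $d>\frac52$, then $\lambda_k\le6.4$ gives $B\le0.4d^2+5.12d-11.8$. This is at most $d^2$ because $5.12^2<4\cdot0.6\cdot11.8$. ∎

**Proof of Theorem 3.1.** By compactness, $z_k$ and $s_k$ are bounded, and $\beta_k$ lies between two positive constants. Hence the eigenvalues of $S_k$ lie between two deterministic positive multiples of $k$, and $z_k-z_{k-1}=O(1/k)$. Put
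$$\tau_k=\beta_k\phi_k^TS_k^{-1}\phi_k=1-\frac{\det S_{k-1}}{\det S_k},\qquad \zeta_k=s_k+\lambda_k\beta_kx_k .$$
Then $\zeta_k$ is a bounded martingale difference, and
$$\tau_k=O(1/k),\qquad \sum_{l\le k}\tau_l\le n\ln k+O(1),\qquad \beta_k(\phi_k^Tz)^2\le\tau_k\|z\|_{S_k}^2\quad\forall z.\tag{10}$$
All implied constants are deterministic.

**Part I: the Lyapunov function.** We construct an adapted sequence $V_k\ge0.6\|z_k\|_{S_k}^2$ and a constant $0\le\varrho<1$ such that, for large $k$,
$$V_k\le(1+\varrho\tau_k/n)V_{k-1}+\xi_k+O(1/k),\tag{11}$$
where $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$ and $\xi_k^2=O(V_{k-1}/k)$.

Assume (i). Choose a deterministic $k_0$ with $\frac52\tau_k\le1$ for $k>k_0$. Define
$$u_{k_0}=0,\qquad u_k=u_{k-1}+\tfrac52\tau_k(z_{k-1}-u_{k-1}),$$
so that $u_k\in\Omega-\theta$. Set
$$V_k=\|z_k\|_{S_k}^2+\tfrac25\|z_k-u_k\|_{S_k}^2-\varepsilon\|u_k\|_{S_k}^2 .$$
In any inner product norm, $\|z\|^2+\frac25\|z-u\|^2\ge\frac27\|u\|^2$. Therefore
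$$V_k\ge0.178\|u_k\|_{S_k}^2,\qquad V_k\ge0.6\big(\|z_k\|_{S_k}^2+\tfrac25\|z_k-u_k\|_{S_k}^2\big).\tag{12}$$

Write $z=z_{k-1}$, $u=u_{k-1}$, $v=\phi_k^Tu$ and $D=\|z-u\|_{S_k}^2$. For any $u'\in\Omega-\theta$, Lemma 5.1 gives
$$\|z_k-u'\|_{S_k}^2\le\|z-u'\|_{S_{k-1}}^2+\beta_k\big(\phi_k^T(z-u')\big)^2+2s_k\phi_k^T(z-u')+O(1/k).\tag{13}$$
Apply this with $u'=0$ and with $u'=u$, and note that $\|u\|_{S_k}^2=\|u\|_{S_{k-1}}^2+\beta_kv^2$. Updating $z$ and $S$ with $u$ fixed thus increases $V$ by at most $\beta_k$ times the left side of (8), plus $\xi_k+O(1/k)$, where
$$\xi_k=2\big(x_k+\tfrac25(x_k-v)\big)\zeta_k.$$
By (8) and (10), this increase is at most $\tau_kD+\xi_k+O(1/k)$.

Next update $u$. Both $u_k-u$ and $z_k-z$ are $O(1/k)$, so $V$ changes by
$$-2\tau_kD-5\varepsilon\tau_k\,u^TS_k(z-u)+O(1/k).$$
Adding the two changes gives
$$
\begin{aligned}
V_k-V_{k-1}&\le\tau_k\big(-D+5\varepsilon\|u\|_{S_k}\sqrt D\big)+\xi_k+O(1/k)\\
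&\le\tfrac{25}4\varepsilon^2\tau_k\|u\|_{S_{k-1}}^2+\xi_k+O(1/k).
\end{aligned}
$$
Since $\frac{25}4\cdot0.152^2/0.178<0.82$, the bounds (12) yield (11) with $\varrho=0.82$.

Under (ii), take $V_k=\|z_k\|_{S_k}^2$. Then (13) with $u'=0$, (10) and Proposition 1 give (11) with $\xi_k=2x_k\zeta_k$ and $\varrho=n\max\{0,1-2g(\ln\kappa)\}<1$.

**Part II: a preliminary rate.** The product $\prod_{l\le k}(1+\varrho\tau_l/n)$ is $\mathcal F_{k-1}$-measurable, at least 1, and $O(k^\varrho)$ by (10). Let $\tilde V_k$ be $V_k$ divided by this product. Then
$$0\le\tilde V_k\le\tilde V_{k-1}+\tilde\xi_k+O(1/k),$$
where $\tilde\xi_k$ is a martingale difference with $\tilde\xi_k^2=O(\tilde V_{k-1}/k)$. For each integer $r\ge1$, the binomial expansion gives
$$\mathbb E\tilde V_k^r\le\mathbb E\tilde V_{k-1}^r+O(1/k)\big(1+\mathbb E\tilde V_{k-1}^{r-1}\big).$$
Induction on $r$ shows that $\mathbb E\tilde V_k^r=O(\ln^rk)$. Hence, for some $a\in(0,\frac12)$,
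$$\|z_k\|_p=O(k^{-a})\quad\text{for every finite }p.\tag{14}$$
Almost sure convergence follows from Markov's inequality and the Borel–Cantelli lemma.

**Part III: efficiency.** The vectors $\mathbf n_k$ are bounded and vanish unless $\hat\theta_k\in\partial\Omega$. By (14) and Assumption 2.1, the probability of that event decays faster than every power of $k$. Thus $\sum_k\|\mathbf n_k\|_p<\infty$.

Let $s_k^\circ=\alpha_{q_k}(\phi_k^T\theta)$ and $U_k=\sum_{l\le k}\phi_ls_l^\circ$. The summands are independent, bounded and centered, and $\mathbb EU_kU_k^T=\Delta_k^{-1}$. Summing (7) gives
$$S_kz_k=S_0z_0+U_k+\sum_{l\le k}\phi_l(\zeta_l-s_l^\circ)+\sum_{l\le k}\phi_l(1-\lambda_l)\beta_lx_l-\sum_{l\le k}\mathbf n_l .\tag{15}$$
Here $\zeta_l-s_l^\circ$ is a martingale difference of size $O(\|z_{l-1}\|)$. By (3), $(1-\lambda_l)x_l=O(\|z_{l-1}\|^2)$.

If (14) holds with $a<\frac12$, then (15) and Burkholder's inequality give $\|S_kz_k\|_p=O(k^{1/2}+k^{1-2a})$. So (14) holds with $\min\{2a,\frac12\}$ in place of $a$. After finitely many repetitions it holds with $a=\frac12$.

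One more application of (15) gives $\|S_kz_k-U_k\|_p=O(\ln k)$. Also $\|S_k-\Delta_k^{-1}\|_p=O(\sqrt k)$, because $\beta_l-\rho(\phi_l^T\theta)=O(\|z_{l-1}\|)$. Consequently
$$\|z_k-\Delta_kU_k\|_2=O(k^{-1}\ln k).$$
The covariance formula follows from the Cauchy–Schwarz inequality. ∎

### 5.3 Proof of Theorem 4.1

In this section, implied constants are absolute unless stated otherwise. In particular, they do not depend on $K$ once $L$ is large enough.

A *moment* is the start of a stage or the instant after a sample. At a moment in stage $t$, a link is *complete* if all its samples have been taken. The weight $w_\psi$ denotes the part applied so far, namely $\eta^2\varpi$ per sample, capped at the full weight. Links of negative stages count as complete.

Put $B=[t]_L$. We will show that the error satisfies a balance equation
$$\sum_\psi w_\psi\psi\psi^Tz+\sum_{j\le t}(w_jp_j^Tz-c_j)p_j+\sum_{b\le B,\ N\mid b}\nu_be_{L,b}=\xi,\tag{16}$$
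in which the $\nu_b$ record the action of the projection, and
$$0\le w_j,c_j\le9\delta G_j,\qquad 0\le\nu_b\le11G_b,\qquad \|\xi\|\le R^{-4}G_t.\tag{17}$$
Here $w_t=c_t=0$ until all links of stage $t$ are complete. Define
$$a=e^{\delta(t-B+N)}h_{B-N},\qquad a^-=\max\{0,-a,-h_B\},$$
$$Q=\sum_{j\le t}w_je^{-2\delta(t-j)},\qquad Y=\sum_{j\le t}c_je^{-\delta(t-j)}-\sum_{b\le B}\nu_be^{-\delta(t-b)}.$$
The next lemma reduces the state to the single amplitude $a$.

**Lemma 5.3.** *If $z\in\Omega$ satisfies (16) and (17), then the following hold.*

*(a) $h_b=ae^{-\delta(t-b)}+O(\delta^2)$ for the hubs with $B-4A<b<B$. This also holds for $b=B$ if the hub link of stage $B$ is complete. If that link is incomplete and has present weight $w$, then for some $w^\circ>0$,*
$$(w+w^\circ)h_B=wa-\nu_B+O(\delta^2)w^\circ.\tag{18}$$

*(b) $-2a^--O(\delta)\le p_j^Tz\le\max\{a,\ell\}+O(\delta)$ for all $j\in\mathbb Z$, and every non-hub coordinate of $z$ is $O(\sqrt\delta)$. If all links of stage $t$ are complete, then $p_t^Tz=a+O(\delta)$.*

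*(c) $aQ=Y+O(\delta)G_t$.*

**Proof.** Call a quantity *negligible* if it is $O(\delta^{-c}R^{-1/2})$ for an absolute $c$. Negligible quantities are $O(\delta^2)$, and $R^2e^{-1/(2\delta)}$ is negligible. We use throughout that $G_{j+A}=RG_j$, and that all coordinates of $z$ and all $p_j^Tz$ lie in $[-2,2]$.

*Step 1: hubs.* Multiplying (16) by $z^T$ gives
$$\sum_\psi w_\psi(\psi^Tz)^2=O(\delta^{-2})G_t.$$
A complete hub link of a stage $b\ge B-A$ has weight at least $RG_t/2$. For such a link, $h_b-e^{\delta N}h_{b-N}$ is therefore negligible. Iterating backwards from $B-N$ proves (a) for $B-A-N\le b<B$. One step forwards proves it for $b=B$ when that link is complete.

Now let $B-4A<b\le B-A-N$, and consider the row of (16) belonging to $e_{L,b}$. The reset link of stage $b+A$ is complete, so the resets contribute $h_b$ times a weight of at least $R^3G_b$. Every other term on the left comes from a stage at most $b+N$, and $\|\xi\|\le G_b$. These terms total $O(\delta^{-c}R^2G_b)$. Hence $h_b$ is negligible, and so is $ae^{-\delta(t-b)}$.

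If the hub link of stage $B$ is incomplete, then $t=B$. The row of $e_{L,B}$ contains
$$w(h_B-a)+\nu_B+w^\circ h_B,$$
where $w^\circ\ge R^2G_{B-3A}=G_B/R$ is the total reset weight on that coordinate. Its other terms come from stages at most $B-4A+N$. Together with $\xi$ they total $O(\delta^{-c}R^{-2}G_B)$. This proves (18).

*Step 2: other coordinates.* Fix a coordinate of level $i<L$, and let $b$ be the last stage whose link on it is complete. Then $t-b\le T_i\le2A$.

In the row of this coordinate, the pumps contribute $O(\delta4^iG_b)$, and $\|\xi\|\le R^{-2}G_b$. The links in the row have total weight at least $16^iG_b$, and all have the same coefficient $\gamma_{i,b}$. Therefore
$$e_{i,b}^Tz=\gamma_{i,b}\cdot(\text{a weighted mean of hub values})+O(\delta4^{-i}).\tag{19}$$
In particular, this coordinate is $O(\delta N)=O(\sqrt\delta)$.

If $t-b<T_i$, the link of stage $b$ carries all but a fraction $O(e^{-2^i})$ of the weight. Since $4^ie^{-2^i}=O(2^{-i})$, we then have
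$$e_{i,b}^Tz=\gamma_{i,b}h_{[b]_L}+O(\delta2^{-i}).\tag{20}$$

*Step 3: pump values.* Let $W=\{j:\ B-T_0/2\le j\le t\}$. If $j\in W$ and the links of stage $j$ are complete, then (5), (20) and (a) give
$$p_j^Tz=e^{\delta(j-[j]_L)}h_{[j]_L}+O(\delta)=ae^{-\delta(t-j)}+O(\delta).\tag{21}$$
This includes the last claim of (b). The lower bound in (b) follows from (5) and (19), because all hub values are at least $-a^--O(\delta^2)$.

For the upper bound, periodicity of $p_j$ lets us assume $B-4A<[j]_L\le B$. Put $u=\delta N$ if $[j]_L<B$, and $u=\delta(t-B)$ otherwise. The nodes of $p_j$ contribute as follows.

- By (a) and (6), the hub contributes at most $\max\{a,\ell\}e^{-u}+O(\delta^2)$.
- A node with $[j]_i>t$ shares its coordinate with the node born at $[j]_i-T_i$, whose hub has value $O(\delta^2)$ by (a). By (20), it contributes $O(\delta2^{-i})$.
- By (5), (6) and (19), the remaining nodes contribute at most $\ell(e^u-1)+O(\delta)$ in total.

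Since $u\le\sqrt\delta$, we have $e^{-u}+e^u-1=1+O(\delta)$. This proves (b).

*Step 4: amplitude.* Nodes born in $W$ occupy distinct coordinates. Define a vector $r$ supported on them by
$$r_{L,b}=e^{-\delta(t-b)},\qquad r_{i,b}=\gamma_{i,b}e^{-\delta(t-[b]_L)}\quad(i<L).$$
Then $p_j^Tr=e^{-\delta(t-j)}$ for $j\in W$, and $\sum_br_{i,b}=O(1)$ for each $i<L$. Multiply (16) by $r^T/G_t$. Three kinds of error terms arise.

- The links of stages in $W$ are orthogonal to $r$, except for the oldest hub link. That link contributes $O(R^2e^{-1/(2\delta)})$, which is negligible.
- A term from before $W$ that involves a hub coordinate of $r$ comes from a stage at most $B-3A$. Its weight is at most $R^{-1}G_t$. The total contribution through these coordinates is negligible, as is that of $\xi$.
- On the coordinate of a node $(i,b)$ with $b\in W$ and $i<L$, the earlier links have total weight $O(16^ie^{-2^i}G_t)$. They satisfy $\psi^Tz=O(\delta4^i)$ by (19). The earlier pumps contribute $O(\delta4^ie^{-2^i}G_t)$ to this row. The total contribution is $O(\delta)\sum_i64^ie^{-2^i}=O(\delta)$.

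It follows that
$$\sum_{j\in W}e^{-\delta(t-j)}(w_jp_j^Tz-c_j)+\sum_{b\in W}\nu_be^{-\delta(t-b)}=O(\delta)G_t .$$
Insert (21) and use $\sum_jw_je^{-\delta(t-j)}=O(G_t)$. The parts of $Q/G_t$ and $Y/G_t$ from outside $W$ are negligible, so (c) follows. ∎

**Proof of Theorem 4.1.**

**Part I: reduction to the balance equation.** Every regressor has the form $v/\Gamma$. For small $\eta$, we have $x=v^Tz\in[-2,2]$ for all $z\in\Omega$. As $\Gamma\to\infty$, uniformly in such $x$,
$$1-F(\Gamma-x/\Gamma)\sim\pi e^x,\qquad f(\Gamma-x/\Gamma)\sim\Gamma\pi e^x .$$
With $x=v^Tz_{k-1}$, this gives
$$\beta_k=\Gamma^2\pi(e^x+o(1)),\qquad \mathbb E[s_k\mid\mathcal F_{k-1}]=\Gamma\pi(1-e^x+o(1)).$$

Put $\omega(x)=x-1+e^{-x}$, and multiply $S_k$ and (7) by $\varpi/\pi$. One sample then adds $\varpi(e^x+o(1))vv^T$ to the scaled matrix. To the scaled vector $S_kz_k$ it adds $\varpi(e^x\omega(x)+o(1))v$, together with a martingale difference and the projection term.

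For $j\ge0$, define
$$w_j=\varpi\sum e^x,\qquad c_j=\varpi\sum e^x\omega(x),$$
where the sums run over the pump samples of stage $j$ taken so far. For small $\varpi$, these satisfy (17).

For link samples, $e^x=1+O(\eta)$ and $\omega(x)=O(\eta^2)$. Thus the summed identity has the form (16), provided the projection has acted only through the faces $h_b=\ell$. The residual $\xi$ has a martingale part and a remainder. The remainder, which includes probes and rounding, has norm at most
$$c(L)\big(\eta+\eta^{-2}o(1)+\varpi\big)G_t .$$
Choose $\eta$, then $\Gamma$, then $\varpi$, so that this is at most $R^{-4}G_t/2$.

In the rest of Part I, constants may depend on $L$, $\eta$ and $\Gamma$. The martingale has increments $O(\varpi)$, and $O(G_t/\varpi)$ samples are taken up to the end of stage $t$. By Doob's inequality, its norm exceeds $R^{-4}G_t/2$ during stage $t$ with probability $O(\varpi/G_t)$. These probabilities sum to $O(\varpi)$. For small $\varpi$, the bound on $\xi$ in (17) therefore holds at all moments with probability at least $1-\epsilon$. We work on this event.

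The eigenvalues of the scaled matrix are of order $G_t$. By Lemma 5.1, a single sample thus moves $z$ by $O(\varpi)$, and its scaled projection term is $O(\varpi)$. We take $\varpi$ so small that one sample changes each linear form in (6) by less than $\delta$, and its scaled projection term has norm at most 1.

**Part II: the initial value.** Let $\varsigma\in(0,1]$ be the largest number with $\varsigma\hat\theta_0\in\Omega$. At the start of stage 0, the point $\varsigma\hat\theta_0$ satisfies (16) with $\nu_b=0$, $\xi=0$ and $\varsigma c_j$ in place of $c_j$.

Summing geometric series gives $Q\ge1$ and $Y/Q=\varsigma\ell+O(\delta)$. Lemma 5.3 then yields $a=\varsigma\ell+O(\delta)$ and $h_0=O(\delta^2)$. By parts (a) and (b), all inequalities in (6) hold with slack at least $\delta$ if $K$ and $L$ are large. Hence $\varsigma=1$, and $\hat\theta_0\in\Omega$.

**Part III: an invariant region.** Put $\chi=Y/Q$. For a large absolute constant $M$, we prove by induction over the moments that:

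- **(I1)** $|\chi-\ell|\le M\delta$, and $|p_t^Tz-\ell|\le M\delta$ if the links of stage $t$ are complete.
- **(I2)** Every inequality in (6), except possibly $h_B\le\ell$, has slack at least $\delta$.
- **(I3)** $\nu_b\le10G_b$ for all $b$.

Part II gives these properties initially. Suppose that they have held at all earlier moments. By (I2) and the choice of $\varpi$, the projection can now act only through the face $h_B=\ell$. Such an action adds a nonnegative amount to $\nu_B$, and we call it an *impulse*. By (I3), $\nu_B\le11G_B$, so Lemma 5.3 applies at the present moment.

All pump samples so far had $x=\ell+O(M\delta)$. Therefore
$$Q=\tfrac12e^\ell G_t\big(1+O(M\delta)\big)\ge G_t,\qquad a=\chi+O(\delta).\tag{22}$$
We use four facts about $\chi$.

1. Over part of a stage, including the passage to the next stage, $\chi$ rises by at most $O(\delta)$. Without an impulse, it also falls by at most $O(\delta)$. This follows from $w_t,c_t\le9\delta Q$.

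2. Over a full stage without an impulse, $\chi$ is replaced by $\chi^+=e^\delta(Y+c_t)/(Q+w_t)$, where $Y$ and $Q$ are the values at the start of the stage. Here $w_t/Q=2\delta+O(M\delta^2)$ and $c_t/w_t=\omega(\ell)+O(M\delta)$. Hence
$$\chi^+-\chi=\delta\big(2\omega(\ell)-\ell\big)+O(M\delta^2).$$
The function $2\omega(x)-x$ vanishes at $\ell_*$, and its derivative lies in $(\frac12,1)$ for $x\ge\ell_*$. If $K$ is a large enough multiple of $M$, it follows that $0\le\chi^+-\chi\le2K\delta^2$. The upper bound remains valid with impulses, since they only lower $Y$.

3. At an impulse, $h_B=\ell$. Both cases of Lemma 5.3(a) then give $a\ge\ell-O(\delta^2)$. Hence $\chi\ge\ell-O(\delta)$.

4. At the completion of a hub link, $a=h_B+O(\delta^2)\le\ell+O(\delta^2)$. Hence $\chi\le\ell+O(\delta)$.

Going back to the last impulse, or to the initial moment if there has been none, facts 1–3 give $\chi\ge\ell-O(\delta)$.

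At most $N$ full stages have passed since the last completion of a hub link, or since the initial moment if none has been completed. Facts 1, 2 and 4 give
$$\chi\le\ell+O(\delta)+2KN\delta^2.$$
This is $\ell+O(\delta)$ once $K\sqrt\delta\le1$.

Thus both $\chi$ and $a$ equal $\ell+O(\delta)$, with constants independent of $M$ and $K$. We may therefore fix $M$ above these constants and those of Lemma 5.3(b), then fix $K$, and finally take $L$ large. This proves (I1).

Since $Y>0$, we have
$$\nu_Be^{-\delta N}\le\frac{9\delta G_t}{1-e^{-\delta}}.$$
For large $L$ this gives (I3).

For (I2), we first check that $h_B\ge-O(\delta^2)$. This is clear if the hub link is complete. While it is incomplete, (18) gives $\nu_B\le w(a-\ell)\le w$ at every impulse. Between impulses, $\nu_B$ is constant and $w$ is nondecreasing. So $\nu_B\le w$ throughout, and (18) with $a\ge1$ gives the claim.

Consequently $a^-=O(\delta^2)$, and Lemma 5.3(b) gives
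$$-O(\delta)\le p_j^Tz\le\ell+O(\delta)\quad\text{for all }j.$$
By Lemma 5.3(a), the hubs other than $B$ lie between $-O(\delta^2)$ and $ae^{-\delta N}+O(\delta^2)\le\ell-\delta$. The other coordinates are $O(\sqrt\delta)$. For large $K$ this proves (I2) and completes the induction.

In particular, at every moment,
$$\|z\|\ge h_{B-N}\ge ae^{-2\delta N}\ge1.$$

**Part IV: density ratio and dimension.** For $x,x'\in[-2,2]$,
$$\big|\ln f(\Gamma-x/\Gamma)-\ln f(\Gamma-x'/\Gamma)\big|\le|x-x'|+2/\Gamma^2 .$$
By (6), each pump form ranges over an interval of length at most $\ell_*+3K\delta$. Links and probes have ranges of length $O(\eta)$. Hence $\kappa\le\kappa_*e^{4K\delta}$ for large $\Gamma$.

Given a large $n$, take the largest $L$ with $2\cdot256^L\le n$. Then $\delta<23/\sqrt n$, which proves (i).

Add dummy coordinates up to dimension $n$. Give each the prior interval $[-1,1]$, initial estimate 0, a positive diagonal entry in $S_0$, and its own probe samples. The matrix $S_k$ stays block diagonal and the prior set is a product, so the original coordinates are unaffected. Any $n+1$ consecutive samples now contain a probe of every coordinate. Only finitely many regressors occur, so (ii) holds.

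Finally, the change of coordinates $z\mapsto S_0^{1/2}z$, $\phi\mapsto S_0^{-1/2}\phi$ preserves (1) and (2) and makes the initial matrix $I_n$. Part III then gives (iii). ∎

## 6 Numerical example

The table lists the density ratios permitted by the two conditions of Theorem 3.1, rounded down. The values come from the formulas, not from simulation.

| $n$ | 2 | 3 | 10 | 100 | $10^4$ |
|---|---|---|---|---|---|
| Previous condition | 2 | 2 | 2 | 2 | 2 |
| Condition (ii) | 50.4 | 16.8 | 6.58 | 5.05 | 4.922 |
| Condition (i) | 6.33 | 6.07 | 5.55 | 5.12 | 4.941 |

Condition (ii) always holds for $n=1$ and is the better one in low dimensions. Its margin over $\kappa_*$ is asymptotically about $13.2/n$. Condition (i) takes over near $n=50$, and by Theorem 4.1 its margin has the optimal order.

## 7 Concluding remarks

For Gaussian noise and deterministic bounded persistently exciting regressors, the critical density ratio of the IBID algorithm is $\kappa_*+\Theta(n^{-1/2})$ as $n\to\infty$. The same law governs consistency and asymptotic efficiency.

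The constants $\bar c$ and $n_0$ have not been optimized. The counterexamples use nonstationary regressors, a threshold far in the tail of the noise, and a particular initial estimate. This paper does not determine whether $\sqrt n(\kappa_n-\kappa_*)$ converges, the value of $\kappa_n$ for small $n\ge2$, or the best constant in the norm-based condition.

## References

Fenwick, P. M. (1994). A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24, 327–336.

Hazan, E., Agarwal, A., Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 169–192.

Lai, T. L., Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 154–166.

Li, X., Shao, M., Zhang, J. F., Zhao, Y. L. (2026). Asymptotically efficient projection-free recursive identification with binary-valued observations. arXiv:2612.22214.

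Ljung, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Transactions on Automatic Control*, 22, 539–551.

Ljung, L., Söderström, T., Gustavsson, I. (1975). Counterexamples to general convergence of a commonly used recursive identification method. *IEEE Transactions on Automatic Control*, 20, 643–652.

Wang, L. Y., Yin, G. (2007). Asymptotically efficient parameter estimation using quantized output observations. *Automatica*, 43, 1178–1191.

Wang, Y., Zhao, Y. L., Zhang, J. F. (2023). Asymptotically efficient Quasi-Newton type identification with quantized observations under bounded persistent excitations. arXiv:2309.04984.

Zames, G., Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 89–108.

Zhang, H., Wang, T., Zhao, Y. L. (2021). Asymptotically efficient recursive identification of FIR systems with binary-valued observations. *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, 51, 2687–2700.

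Zhang, L., Guo, L. (2023). Asymptotically efficient adaptive identification under saturated output observation. arXiv:2309.09454.

Zhang, L., Zhao, Y. L., Guo, L. (2022). Identification and adaptation with binary-valued observations under non-persistent excitation condition. *Automatica*, 138, 110158.
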